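# Rigidity and Extreme Value Limits of Distribution Losses for Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilton and Ye (2024) build a loss for decision trees from any cumulative distribution function (CDF), and shift it to adapt to label noise. For their negative exponential (NE) loss, the shift moves an early stopping threshold and leaves the underlying splitting criterion unchanged. We ask which other distributions behave this way, and which criteria they produce. We prove three results, all for arbitrary CDFs. First, we classify the distributions for which a smooth criterion is unaffected by the shift. There are six shapes, three of which form an exceptional family containing the sigmoid loss. Second, if the criterion must tolerate uniform label noise throughout an interval of shifts, the density must be linear. This selects a triangular distribution and excludes the NE loss. Third, if the criterion converges as the shift moves into the tail, its limit is a power mean. Convergence to a strictly concave limit is equivalent to the CDF lying in an extreme value domain of attraction with index greater than $-1$.

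## Introduction

Greedy decision tree learning can be viewed as risk minimization, with each loss inducing an impurity. Wilton and Ye (2024) use this view to study label noise. Their *conservative losses* induce the misclassification impurity, which resists noise by stopping early but can underfit. Their *distribution losses* charge $F(-z)$ to a margin $z$, where $F$ is a CDF. A negative exponential distribution shifted by $\mu$ gives the impurity

$$\min\Big\{p,\ 1-p,\ 2e^{-\mu}\sqrt{p(1-p)}\Big\}. \tag{1}$$

Here the robustness parameter $\mu$ decides where the impurity becomes linear, and hence where growth can stop. Elsewhere, splits are ranked by the square root of the Gini impurity, whatever the value of $\mu$.

This paper asks how much of this is forced. One might expect that a suitable distribution could put any criterion in place of the square root. We show that very few criteria are possible, and we identify the distributions behind them.

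- We classify the *decoupled* distribution losses, for which the shift does not affect the ranking of nearly balanced splits. The smooth criteria form a single family containing Gini, square-root Gini, entropy and generalized cross entropy (GCE). The CDF must be a power, a logarithm, an exponential, or one of $\tanh$, $\coth$ and $\tan$.
- We show that noise tolerance throughout an interval of shifts forces a quadratic CDF. The resulting *triangular loss* has impurity $\min\{p,1-p,\lambda p(1-p)\}$.
- We prove an analogue of the Fisher–Tippett–Gnedenko theorem for splitting criteria. Every limit for large shifts is a power mean, and a tail of index $\xi>-1$ gives the mean of order $\xi/(1+\xi)$. Conversely, that limit forces that tail.

After related work and preliminaries, we treat finite shifts and then the limit. Proofs are in the appendices.

## Related Work

Many parametric impurities have been proposed. Kearns and Mansour (1999) analyze the square-root criterion, and Nock and Henecka (2020) mix it with misclassification error. Power means go back to Arimoto (1971) as measures of uncertainty. Apart from Wilton and Ye (2024), the closest work is that of Nock, Amid and Warmuth (2023). They derive the power means of order $r\in[-\infty,1]$ from a particular family of tempered exponential losses. We prove that no other limit can arise from any distribution loss, and for each $r>-\infty$ we find all the distributions that lead to it.

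Several works study invariance of a single impurity. Nguyen, Wainwright and Jordan (2009) show that losses rank partitions identically when their Bayes risks are affinely related. Our Lemma 2 is a local form of this fact. Zimmermann (2019) classifies the $C^4$ impurities that are insensitive to class weights. Ghosh, Manwani and Sastry (2017) show that Gini and misclassification splits tolerate uniform noise. Theorem 2 is a converse for shift families, and it determines the loss as well as the impurity.

Our tools come from other fields. The infimum defining our impurities also describes risk sharing between two agents. There, power, logarithmic and exponential utilities are known to be special among smooth concave utilities (Wilson 1968; Schulhofer-Wohl 2006). Our invariance condition admits three further solutions, and we derive smoothness and convexity of $F$ from it. The Wronskian step in Appendix B follows the approach to the Cauchy mean value equation in Balogh, Ibrogimov and Mityagin (2016). For limits we use Aczél's (1948) bisymmetry theorem. Páles and Pasteczka (2019) obtain power means as scaling limits of quasi-arithmetic means, whereas our normalized impurities need not be quasi-arithmetic. Proposition 1 is modeled on the universal laws of Doeblin and of Green (1976).

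## Preliminaries

**Distribution Losses.** We consider two classes. Let $F$ be any CDF on $\mathbb R$. It is convenient to index the shift by $x=-\mu$, so that a margin $z$ costs $F(x-z)$. At a node with class weights $a$ and $b$, the minimum partial risk and the impurity are

$$H_x(a,b)=\inf_{z\in\mathbb R}\{aF(x+z)+bF(x-z)\},\qquad I_x(p)=H_x(p,1-p).$$

The function $H_x$ is symmetric, concave, nondecreasing and positively homogeneous. It vanishes on pure nodes and satisfies

$$\min(a,b)F(x)\le H_x(a,b)\le(a+b)F(x). \tag{2}$$

**Decision Tree Learning.** A split divides a node with positive fraction $p$ into two children, with relative weights $\omega_i$ and positive fractions $p_i$. Splits are ranked by the risk reduction $I(p)-\omega_1I(p_1)-\omega_2I(p_2)$. Any two splits of a common node are realized by two binary features on a finite weighted dataset. A split is *inside* an interval $V$ if $p_1,p_2\in V$. Replacing $I$ on $V$ by $B+AI$ with $A>0$ preserves the ranking of such splits, and we call the two functions *equivalent*.

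**Power Means.** For $a,b>0$, let $M_r(a,b)=((a^r+b^r)/2)^{1/r}$, with $M_0=\sqrt{ab}$ and $M_{-\infty}=\min(a,b)$. For real $r$, put

$$J_r(p)=\frac{M_r(p,1-p)}{1-r}\quad(r\ne1),\qquad J_1(p)=-p\log p-(1-p)\log(1-p).$$

Up to equivalence, $J_{-1}$ is Gini, $J_0$ is square-root Gini, and $J_{1/(1-q)}$ is the GCE impurity with parameter $q\in(0,1)$.

## Decoupled Losses

We first formalize the property seen in (1).

**Definition 1.** A shift $x$ is *regular* if $I_x$ is differentiable at $1/2$ and has a strict maximum there. Let $U$ be a nonempty open interval of regular shifts. The loss is *decoupled on $U$* if, for some open interval $V\ni1/2$, the ranking of splits inside $V$ is the same for all $x\in U$.

Regularity excludes a kink at $1/2$, as in conservative losses, and a flat top. Some such condition is needed, since every integer-valued distribution has an impurity that is piecewise constant in $x$.

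We say that $F$ has *shape* $\phi$ on $U$ if $F(x)=c_1+c_2\phi(c_3x+c_4)$ on $U$, for real constants $c_i$.

**Theorem 1.** *If a distribution loss is decoupled on $U$, then $F$ is increasing and strictly convex on $U$ and has one of the shapes below. For each $x\in U$, the impurity $I_x$ is equivalent near $1/2$ to the corresponding criterion.*

| Shape of $F$ | Criterion | Examples |
|---|---|---|
| $x^\theta$, $\theta\ne0,1$ | $J_{1/(1-\theta)}$ | Gini ($\theta=2$), GCE ($\theta=q$) |
| $\log x$ | $J_1$ | entropy |
| $e^x$ | $J_0$ | NE loss |
| $\tanh x$, $\coth x$, $\tan x$ | $J_0$ | sigmoid loss |

*Conversely, each of these shapes occurs for some decoupled distribution loss.*

The last row is exceptional. The unshifted sigmoid loss induces the misclassification impurity, but every shift $\mu>0$ produces exactly the criterion of the NE loss:

$$I_{-\mu}(p)=\begin{cases}\dfrac{2\sqrt{p(1-p)}-e^{-\mu}}{2\sinh\mu},&\big|\log\frac p{1-p}\big|\le2\mu,\\[2mm] \min(p,1-p),&\text{otherwise.}\end{cases}\tag{3}$$

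Both (1) and (3) join the square root to the misclassification impurity. The join has a corner in (1) and is tangential in (3).

We next ask which distributions tolerate noise. Uniform noise at rate $\eta<1/2$ replaces each population fraction $p$ by $\eta+(1-2\eta)p$.

**Definition 2.** Let $U$ be a nonempty open interval of regular shifts. The loss is *noise tolerant on $U$* if, for some open interval $V\ni1/2$, this replacement preserves the ranking of splits inside $V$, for every $x\in U$ and every $\eta<1/2$.

This definition does not compare different shifts with each other. It nevertheless forces decoupling, and leaves only one shape.

**Theorem 2.** *If a distribution loss is noise tolerant on $U$, then $F$ is a quadratic polynomial on $U$. Conversely, the triangular CDF $F(x)=\min\{1,(1+x/2)_+^2\}$ has, for $-2<x\le0$, the impurity*

$$I_x(p)=\min\{p,\ 1-p,\ \lambda p(1-p)\},\qquad\lambda=4F(x),$$

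*and it is decoupled and noise tolerant near every shift with $0<\lambda<2$.*

Thus noise can reverse the preferences of the NE and shifted sigmoid losses, even among nearly balanced splits and with unlimited data. The triangular loss, a capped squared hinge, has no such reversals inside its curved part. It moves from Gini at $\lambda=1$ to misclassification at $\lambda=2$. In between, it is linear wherever the minority fraction is below $1-1/\lambda$.

## Limiting Criteria

Most distribution losses are not decoupled, so their criteria change with the shift. We now ask where this path of criteria can end. Let $x_*=\inf\{x:F(x)>0\}\in[-\infty,\infty)$. For the NE loss, $x\downarrow x_*$ is the low-noise limit $\mu\to\infty$. For $x>x_*$ and $a,b>0$, define

$$M^x(a,b)=H_x(a,b)/H_x(1,1).$$

We say that the loss *settles* if, on every finite dataset, the ranking of the root splits is eventually constant as $x\downarrow x_*$.

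**Theorem 3.** *Let $F$ be any CDF. If its loss settles, then $M^x$ converges pointwise as $x\downarrow x_*$. Whenever $M^x$ converges pointwise, its limit is $M_r$ for some $r\in[-\infty,1]$.*

No regularity is assumed here. Given convergence, on each finite dataset the learner eventually chooses only splits that are optimal for $M_r$, with pure nodes counted as zero. The theorem also shows that the square root in (1) cannot be replaced by entropy or a GCE impurity with $q\in(0,1)$, multiplied by a factor tending to zero.

To identify the limit, let

$$G_\xi(y)=(1-\xi y)^{-1/\xi}\quad(\xi y<1),\qquad G_0(y)=e^y.$$

Extend $G_\xi$ monotonically by $0$ or $\infty$ outside this range. Write $F\in\mathcal D(\xi)$ if, as $x\downarrow x_*$, we have $F(x)\to0$ and, for some $\sigma(x)>0$,

$$F(x+\sigma(x)y)/F(x)\to G_\xi(y)\qquad\text{for all }\xi y<1. \tag{4}$$

This is the classical condition for sample minima to have an extreme value limit of index $\xi$ (de Haan and Ferreira 2006, Chapter 1).

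**Theorem 4.** *Let $F$ be any CDF, and let $x\downarrow x_*$.*

*(a) For $\xi>-1$, we have $M^x\to M_{\xi/(1+\xi)}$ if and only if $F\in\mathcal D(\xi)$.*

*(b) If $F\in\mathcal D(\xi)$ with $\xi\le-1$, then $M^x\to M_{-\infty}$.*

*(c) We have $M^x\to M_1$ if and only if $x_*=-\infty$ and $F(2x)/F(x)\to1$.*

*(d) Suppose $x_*=-\infty$ and $(F(cx)-F(x))/A(x)\to-\log c$ for some $A(x)>0$ and all $c>0$. Then $(I_x-F(x))/A(x)\to J_1-\log2$ on $(0,1)$.*

Gaussian, logistic and Laplace margins therefore all lead to square-root Gini. Triangular margins lead to Gini, uniform margins to misclassification, and Student margins with $\nu$ degrees of freedom to $M_{1/(1+\nu)}$. The criterion $M_1$ only counts examples in impure nodes. For a tail such as $1/\log|x|$, part (d) shows that entropy breaks its ties.

The model tails also give explicit losses. For $\xi>-1$ and $x_*<x\le0$, the CDF $F=\min\{1,G_\xi\}$ has

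$$I_x(p)=\min\{p,\ 1-p,\ 2F(x)M_{\xi/(1+\xi)}(p,1-p)\}. \tag{5}$$

The NE and triangular losses are the cases $\xi=0$ and $\xi=-1/2$. The left side of (4), capped at $1$, converges uniformly to this CDF. So the NE impurity is what any loss in $\mathcal D(0)$ produces in the limit when it is capped at a low level and rescaled.

Convergence along a subsequence imposes no restriction at all.

**Proposition 1.** *There is a single CDF with the following property. For every symmetric concave $I:(0,1)\to(0,\infty)$, some sequence $x_k\to-\infty$ satisfies $I_{x_k}/I_{x_k}(1/2)\to I/I(1/2)$ pointwise.*

## Conclusions

The separation between stopping and splitting in the NE loss holds for just six shapes of CDF, and noise tolerance leaves only the quadratic one. For large shifts, the tail index determines the criterion, and power means are the only limits.

Our results concern two classes and the ranking of splits, and we have not compared test accuracies. Theorems 1 and 2 determine $F$ only on the given interval of regular shifts. We have not characterized all distributions whose limit is the misclassification impurity.

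## Appendix A: Auxiliary Lemmas

**Lemma 1.** *Let $H_n(a,b)=\inf_{(u,v)\in E_n}(au+bv)$ converge pointwise on $(0,\infty)^2$ to $H$, and let $H$ be differentiable at $(a,b)$. If $(u_n,v_n)\in E_n$ and $au_n+bv_n\to H(a,b)$, then $(u_n,v_n)\to\nabla H(a,b)$.*

*Proof.* For small $\epsilon$ of either sign, $(a+\epsilon)u_n+bv_n\ge H_n(a+\epsilon,b)$. Hence $\liminf\epsilon u_n\ge H(a+\epsilon,b)-H(a,b)$. Divide by $\epsilon$ and let it tend to zero from each side. The argument for $v_n$ is the same. ∎

**Lemma 2.** *Let $I$ and $\tilde I$ be differentiable at $1/2$, with strict maxima there. If they rank splits inside $V$ identically, they are equivalent on $V$.*

*Proof.* Put $D(p)=I(1/2)-I(p)$, and define $\tilde D$ likewise. From a balanced node, cut off a child of weight $\epsilon\omega$ and fraction $p\in V$. The other child has fraction $1/2+O(\epsilon)$, so the reduction is $\epsilon\omega D(p)+o(\epsilon)$.

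Compare this with the split given by $(\omega',p')$, where $p,p'\ne1/2$. If $D(p)/D(p')\ne\tilde D(p)/\tilde D(p')$, a ratio $\omega'/\omega$ strictly between them gives opposite rankings for small $\epsilon$. Thus $D/\tilde D$ is constant. ∎

**Lemma 3.** *Let $U$ be an open interval of regular shifts.*

*(a) On $U$ we have $I_x(1/2)=F(x)$, and $F'$ exists and is continuous, positive and strictly increasing.*

*(b) Let $K\subset U$ be compact, with $\sup_{x\in K}(F(x)-I_x(p))=o(|p-1/2|)$. This holds in particular when $K$ is a point. For every small $\delta>0$, all $p$ close enough to $1/2$ and all $x\in K$, the infimum defining $I_x(p)$ is attained at the unique $z\in(-\delta,\delta)$ with*

$$pF'(x+z)=(1-p)F'(x-z).$$

*Proof.* By Lemma 1, both entries of a minimizing sequence $(F(x+z_n),F(x-z_n))$ at $p=1/2$ tend to $I_x(1/2)$. Since $F(x)$ lies between them, $I_x(1/2)=F(x)$. Therefore

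$$F(x+z)+F(x-z)\ge2F(x)\qquad(x\in U,\ z\in\mathbb R). \tag{6}$$

Being monotone and midpoint convex, $F$ is convex and continuous on $U$.

Suppose $F$ is constant on a subinterval of $U$. Let $x_1<x_2$ be the endpoints, possibly infinite, of that level set. Choose an interior point $x\in U$ other than its midpoint.

- If $x-x_1<x_2-x$, any $z$ between these two numbers violates (6).
- Otherwise, choose $z_0$ with $x_2-x<z_0<x-x_1$. Scores $|z|\le z_0$ cost at least $F(x)$ for every $p$. By Lemma 1, scores $|z|\ge z_0$ cost at least $F(x)$ plus a fixed positive amount at $p=1/2$. Since $F$ is bounded, $I_x$ is then constant near $1/2$, contradicting regularity.

So $F$ is strictly increasing on $U$. An affine piece would give a minimizer at $p=1/2$ with unequal entries, contradicting Lemma 1. So $F$ is strictly convex.

Next let $\epsilon=\min_{x\in K}(F(x+\delta)-F(x-\delta))>0$. Choose $\tau>0$ with $I_x(1/2-\tau)\ge F(x)-\epsilon\tau/4$ on $K$. For $z\ge\delta$, the line $p\mapsto pF(x+z)+(1-p)F(x-z)$ lies above $I_x$ and has slope at least $\epsilon$. It is therefore at least $F(x)+\epsilon\tau/4$ when $|p-1/2|\le\tau/2$. By symmetry, the same holds for $z\le-\delta$. These scores all lose to $z=0$, so the infimum is attained in $(-\delta,\delta)$, where the objective is strictly convex.

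Finally, if $F$ had a corner at $x$, then $z=0$ would be this minimizer for all $p$ near $1/2$, again contradicting regularity. Thus $F$ is continuously differentiable, and both parts follow. ∎

## Appendix B: Proof of Theorem 1

**Step 1: the listed shapes.** We compute the stationary value of $aF(s)+bF(t)$ subject to $s+t=2x$. The constants $c_i$ only change the result by an equivalence.

For $x^\theta$, stationarity gives $s:t=a^r:b^r$ with $r=1/(1-\theta)$, and the value is $2x^\theta M_r(a,b)$. For $e^x$, the value is $2e^x\sqrt{ab}$. For $-\log x$ with $(a,b)=(p,1-p)$, it is $J_1(p)-\log(2x)$.

For $\tanh$, $\coth$ and $\tan$, the addition formula places $(u,v)=(F(s),F(t))$ on a line $u+v=\text{const}$ or on a hyperbola $(u-\beta)(v-\beta)=C$. Strict convexity excludes the line and selects the branch $u,v>\beta$. The value is then $\beta(a+b)+2\sqrt{Cab}$, which gives $J_0$.

For the sigmoid, the curve is $uv=k(1-u)(1-v)$ with $k=e^{-2\mu}$. Thus $\beta=-k/(1-k)$ and $C=k/(1-k)^2$. Minimizing over its arc from $(0,1)$ to $(1,0)$ gives (3).

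For the converse in the theorem, take a listed shape on a compact interval where it is increasing and strictly convex. Rescale it to run from $0$ to $1$, and extend it by constants to a CDF. Where $0<F(x)<1/2$, scores reaching the cap lose to $z=0$ for $p$ near $1/2$. The remaining problem is convex and is solved by the stationary point. Hence the loss is decoupled near $x$.

**Step 2: a functional equation.** Now suppose the loss is decoupled on $U$. By Lemmas 2 and 3(a),

$$I_x(p)=F(x)-A(x)D(p)\qquad(x\in U,\ p\in V),$$

where $A>0$, $D(p)=o(|p-1/2|)$, and $D(p)>0$ for $p\ne1/2$. Evaluating at one such $p$ shows that $A$ is bounded. So Lemma 3(b) applies on every compact $K\subset U$. With $\Delta(a,b)=(a+b)D(a/(a+b))$, we have

$$H_x(a,b)=(a+b)F(x)-A(x)\Delta(a,b). \tag{7}$$

For $a/b$ near $1$, the left side is the minimum of a $C^1$ function over $|z|\le\delta$, with a unique minimizer. By the envelope theorem it is $C^1$ in $x$, with derivative $aF'(x+z)+bF'(x-z)$. Taking $a\ne b$ shows that $A$ is $C^1$.

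Put $w=1/F'$ and $m=F/F'$. Let $s,t$ lie in a short open interval $N\subset U$, and set $x=(s+t)/2$, $a=w(s)$ and $b=w(t)$. Then $z=(s-t)/2$ is the minimizer. Equation (7) and its derivative in $x$, at fixed $a,b$, read

$$m(s)+m(t)=(a+b)F(x)-A(x)\Delta,\qquad 2=(a+b)F'(x)-A'(x)\Delta.$$

Eliminating $\Delta$ removes the unknown criterion:

$$P(x)\,[m(s)+m(t)]+R(x)\,[w(s)+w(t)]=2. \tag{8}$$

Here $P=A'/A$ and $R=F'-PF$ are continuous.

**Step 3: $F$ is $C^\infty$ on some subinterval.** This is clear if $w$ is affine on a subinterval, so assume it is not. Then $P\not\equiv0$, since otherwise (8) is Jensen's equation $w(s)+w(t)=2w(x)$. Shrink $N$ so that $P\ne0$, and write (8) as

$$m(x+z)+m(x-z)=\alpha(x)[w(x+z)+w(x-z)]+\beta(x). \tag{9}$$

If $\alpha$ is constant on a subinterval, then $m-\alpha w=(F-\alpha)/F'$ satisfies Jensen's equation there and is affine. The claim follows in that case, so assume that $\alpha$ is constant on no subinterval.

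Choose $x_0$ for which $w(x_0+z)+w(x_0-z)$ is not constant in $z$. Choose a smooth compactly supported $\psi$, with $\int\psi=0$, whose integral against this function is nonzero. Integrating (9) against $\psi$ expresses $\alpha$ near $x_0$ as a ratio of smooth convolutions. Integrating against a test function of integral one then shows that $\beta$ is smooth there too.

Hence $s\mapsto m(s)-\alpha(\frac{s+t}2)w(s)$ is smooth near $x_0$, for each fixed $t$ near $x_0$. Subtract these functions for two values of $t$ that give different values of $\alpha(\frac{x_0+t}2)$. It follows that $w$, and so $F$, is smooth near $x_0$.

**Step 4: $F$ has a listed shape on some subinterval.** Work on an interval where $F$ is smooth. If $w''\equiv0$, then $w$ is affine and nonconstant, so $F$ is a logarithm. Otherwise shrink the interval so that $f=w''\ne0$, and put $g=m''$.

Set $(s,t)=(x+z,x-z)$ in (8), and differentiate two, four and six times at $z=0$. The vectors $(g,f)$, $(g'',f'')$ and $(g'''',f'''')$ are all orthogonal to $(P,R)\ne0$, so they are parallel. With $k=f''/f$ we get $g''=kg$. Thus the Wronskian $W=fg'-gf'$ is constant, and

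$$0=fg''''-gf''''=2k'W.$$

If $W=0$, then $g=cf$ for a constant $c$. Hence $(F-c)/F'=m-cw$ is affine, and $F$ is a power or an exponential on a subinterval.

If $W\ne0$, then $k$ is constant. We use the fact that the derivative of a rational function has no simple pole.

- Suppose $k=0$. Then $m$ and $w$ are polynomials of degree at most three, and $(m/w)'=1/w$. So $w$ has no simple root and is a multiple of $(x-x_1)^2$ or $(x-x_1)^3$. Then $F$ is a power.
- Suppose $k=\kappa^2\ne0$, with $\kappa$ real or imaginary. Then $w=w_0+w_1x+w_+e^{\kappa x}+w_-e^{-\kappa x}$, and $m$ has the same form. In the identity $m'w-mw'=w$, the coefficients of $xe^{\pm\kappa x}$ give $w_1m_\pm=m_1w_\pm$. Since $W\ne0$, the vectors $(m_+,m_-)$ and $(w_+,w_-)$ are independent, so $m_1=w_1=0$.

In the second case, $F=m/w$ is rational in $E=e^{\kappa x}$, and $dF/dE=1/(\kappa Ew)$. The denominator is a polynomial in $E$ of degree at most two with no simple root. It is thus a constant or a square, and $F$ is a Möbius function of $E$. For real $\kappa$, this gives the shapes $e^x$, $\tanh$ and $\coth$. For imaginary $\kappa$, the Möbius map takes the unit circle to the extended real line, which gives $\tan$.

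**Step 5: extension to $U$.** By Steps 1 and 4, $-D$ is equivalent near $1/2$ to the corresponding $J_r$. In particular, $D$ is analytic there and $D''(1/2)>0$.

By Lemma 1 and (7), the minimizing pair for $I_x(p)$ is

$$(F(x+z),F(x-z))=(F(x),F(x))-A(x)\nabla\Delta(p,1-p).$$

The second component of $\nabla\Delta$ is $D-pD'$, which has nonzero derivative at $1/2$. We can therefore eliminate $p$. This gives a fixed function $\varphi$, analytic near $0$, with

$$F(x+z)=F(x)+A(x)\,\varphi\!\left(\frac{F(x-z)-F(x)}{A(x)}\right). \tag{10}$$

Equation (10) holds for small $|z|$, uniformly for $x$ in compact subsets of $U$.

Suppose $F$ is analytic on $(x_1,x_2)$ and $x_2\in U$. Fix $x<x_2$ close to $x_2$. Then (10) expresses $F$ near $x_2$ analytically through its values near $2x-x_2\in(x_1,x_2)$. The same argument applies at $x_1$, so $F$ is analytic on $U$.

The formula from Step 4 thus continues throughout $U$. It cannot reach an endpoint of its natural domain inside $U$, because its derivative tends to $0$ or $\infty$ there, contrary to Lemma 3(a). ∎

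## Appendix C: Proof of Theorem 2

Put $D_x(t)=I_x(1/2)-I_x(1/2-t)$. Apply Lemma 2 to $I_x$ and its noisy version. For $t$ in a fixed interval $(0,t_0)$ and $\rho=1-2\eta\in(0,1]$, this gives $D_x(\rho t)=c_x(\rho)D_x(t)$. The function $c_x$ is continuous and multiplicative, so

$$D_x(t)=A(x)t^{\alpha(x)}.$$

Regularity gives $A(x)>0$ and $\alpha(x)>1$. As a function of $x$, $I_x(p)$ is an infimum of nondecreasing right-continuous functions, so it is right-continuous. Hence $\alpha(x)=\log_2(D_x(t)/D_x(t/2))$ is right-continuous.

Fix $x$, and put

$$S(z)=F(x+z)-F(x-z),\qquad E(z)=\tfrac12[F(x+z)+F(x-z)]-F(x).$$

Then $D_x(t)=\sup_z\{tS(z)-E(z)\}$. By Lemma 3, each small $z>0$ is the maximizer for some small $t>0$. For that pair,

$$S(z)=D_x'(t)=\alpha At^{\alpha-1},\qquad E(z)=(\alpha-1)At^\alpha.$$

Since $S(z)\sim2F'(x)z$, the quantity $E(z)$ is asymptotic to a positive multiple of $z^{\alpha/(\alpha-1)}$.

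If $\alpha<2$ somewhere, then $\alpha<2$ on an interval, and $E(z)/z^2\to0$ at each of its points. By Schwarz's theorem, a continuous function whose second symmetric derivative vanishes everywhere is affine. This contradicts strict convexity. If $\alpha>2$ somewhere, then $E(z)/z^2\to\infty$ throughout an interval. This is impossible, because a convex function is twice differentiable almost everywhere.

So $\alpha\equiv2$, and the loss is decoupled with a quadratic criterion. Theorem 1 now applies. Entropy is not quadratic, and

$$M_r(1+t,1-t)=1+\frac{r-1}2t^2-\frac{(r-1)(r+1)(2r-3)}{24}t^4+O(t^6).$$

This leaves $r=-1$ and $r=3/2$. The function $J_{3/2}$ is analytic on $(0,1)$ with unbounded second derivative, so it is not quadratic on any interval. Hence $r=-1$, which arises only from the shape $x^2$.

For the converse, the formula for $I_x$ is (5) with $\xi=-1/2$, proved in Appendix E. For $0<\lambda<2$, it equals $\lambda p(1-p)$ on the interval where $\max(p,1-p)<1/\lambda$. Noise maps this interval into itself and multiplies the reduction of every split inside it by $(1-2\eta)^2$. ∎

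## Appendix D: Proof of Theorem 3

Each $M^x$ is concave and lies between $M_{-\infty}$ and $M_1$. Any sequence of such functions has a subsequence converging locally uniformly on $(0,\infty)^2$.

**Settling implies convergence.** Take rationals $0<a<t<b$ and a node with class weights $(t,b)$. One split removes a pure child and leaves $(a,b)$. Another removes a pure child and leaves $(t,t)$. Their ranking is determined by the sign of $M^x(a,b)-t$.

If the loss settles, no rational $t$ can lie strictly between the lower and upper limits of $M^x(a,b)$. So $M^x$ converges at rational points, and hence everywhere.

Now let $M^x\to M$. If $F$ has an atom at $x_*$, letting $x-z\uparrow x_*$ gives $H_x(a,b)\le\min(a,b)F(2x-x_*)$. Together with (2), this yields $M=M_{-\infty}$. We may therefore assume $F(x)\to0$.

**The limit is bisymmetric.** Put $h(x)=H_x(1,1)$, and define

$$K_x(a,b)=\inf_z\{ah(x+z)+bh(x-z)\},\qquad T_x(a_1,\dots,a_4)=\inf_{s_1+\dots+s_4=4x}\ \sum_ia_iF(s_i).$$

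The function $T_x$ is symmetric in its four arguments. Grouping them in pairs gives

$$T_x=\inf_z\{H_{x+z}(a_1,a_2)+H_{x-z}(a_3,a_4)\}.$$

Fix positive $a_i$ and $\epsilon>0$. There is an $x_1>x_*$ such that, for all $y\le x_1$, the value $H_y(a_1,a_2)$ lies within a factor $1\pm\epsilon$ of $h(y)M(a_1,a_2)$, and likewise for $(a_3,a_4)$. For $y\le x_*$, both quantities are zero.

Compare the last infimum with the one defining $K_x(M(a_1,a_2),M(a_3,a_4))$. By (2), a score with $x+|z|>x_1$ costs at least $F(x_1)\min_ia_i$ in both. The score $z=0$ costs $O(F(x))\to0$, so such scores are eventually irrelevant. Therefore

$$T_x(a_1,\dots,a_4)=(1+o(1))\,K_x\big(M(a_1,a_2),M(a_3,a_4)\big).$$

The functions $K_x/K_x(1,1)$ are also concave and lie between $M_{-\infty}$ and $M_1$. Let $K$ be a subsequential limit. Then $K(M(a_1,a_2),M(a_3,a_4))$ is symmetric in the $a_i$. Comparing $(a,a,b,b)$ with $(a,b,a,b)$ gives $K=M$. Hence

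$$M(M(a,b),M(c,d))=M(M(a,c),M(b,d)). \tag{11}$$

**Solving (11).** We use two classical facts (Aczél 1948, 1966). A continuous symmetric function on $(0,\infty)^2$ that is strictly increasing in each variable, and satisfies $M(a,a)=a$ and (11), has the form $\phi^{-1}(\frac12\phi(a)+\frac12\phi(b))$ with $\phi$ continuous and strictly monotone. A homogeneous mean of this form is a power mean. So if $M$ is strictly increasing, then $M=M_r$, and $M\le M_1$ gives $r\le1$.

Otherwise, by concavity, $M(1,t)$ increases strictly up to some $t_0\ge1$ and equals a constant $k$ afterwards. If $t_0=1$, then $M=M_{-\infty}$. If $t_0>1$, then $1<k<t_0$. Taking $a=b=1$ and $d$ large in (11) gives

$$M(1,kc)=M(M(1,c),k).$$

For $c\in[t_0/k,t_0]$, the left side is constant and the right side is strictly increasing. This contradiction completes the proof. ∎

## Appendix E: Proof of Theorem 4

Write $G=G_\xi$. For $\xi>-1$, put $r=\xi/(1+\xi)$. Then $G$ is convex, and Step 1 of Appendix B gives

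$$\inf_y\{aG(y)+bG(-y)\}=2M_r(a,b). \tag{12}$$

Each $y$ with $|\xi y|<1$ is the minimizer when $b/a=G'(y)/G'(-y)$, and then $2\nabla M_r(a,b)=(G(y),G(-y))$. We also use the identity

$$G(x+z)=G(x)\,G\big(z/(1-\xi x)\big). \tag{13}$$

For $F=\min\{1,G\}$, minimize separately over the choices of which terms are capped. Capping exactly one term gives $a$ or $b$, and capping both gives $a+b$. Capping neither gives $2G(x)M_r(a,b)$, by (12) and (13). This proves (5).

**Sufficiency in (a), and (b).** Assume (4). Choose $Y>0$ with $a+b<\min(a,b)G(Y)<\infty$. By monotonicity, scores $|z|>\sigma(x)Y$ eventually lose to $z=0$. On $[-Y,Y]$ the convergence to $G$ is uniform, since the functions are monotone and the limit is continuous. Hence $H_x(a,b)/F(x)$ tends to the infimum in (12). This proves sufficiency in (a).

For $\xi\le-1$, the objective in (12) is concave on $|y|\le1/|\xi|$ and increases with $|y|$ outside. Its infimum is $G(1/|\xi|)\min(a,b)$, which proves (b).

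**Necessity in (a).** Suppose $M^x\to M_r$. By Appendix D there is no atom at $x_*$, so $F(x)\to0$. Apply Lemma 1 to the pairs $2(F(x+z),F(x-z))/H_x(1,1)$. At $a=b$, it gives $H_x(1,1)\sim2F(x)$. For every $y$ with $|\xi y|<1$, it then gives scores $d(x,y)$ with

$$F(x\pm d(x,y))/F(x)\to G(\pm y).$$

These scores yield a reflection rule. Along any sequence $x\downarrow x_*$, for any scores $d$ and $|\xi y|<1$,

$$F(x-d)/F(x)\to G(-y)\quad\Longrightarrow\quad F(x+d)/F(x)\to G(y). \tag{14}$$

Indeed, monotonicity eventually places $d$ between $d(x,y-\epsilon)$ and $d(x,y+\epsilon)$, for every small $\epsilon>0$.

Fix $y>0$ with $|\xi|y<1$, and let $d=d(x,y)$. We claim that

$$F(x+kd)/F(x)\to G(ky)\qquad\text{for all integers }k\text{ with }\xi ky<1. \tag{15}$$

This holds for $k=0,\pm1$. Suppose it holds for $k-1$ and $k$, and that $\xi(k+1)y<1$. The point $x'=x+kd$ tends to $x_*$ from above. Put $y'=y/(1-\xi ky)$, which satisfies $|\xi y'|<1$. By (13), $F(x'-d)/F(x')\to G(-y')$. Rule (14) at $x'$ now gives (15) for $k+1$. The downward induction is the same.

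Finally, fix $y_0>0$ with $|\xi|y_0<1$. Put $\sigma(x)=d(x,y_0)/y_0$ and $d_n=d(x,y_0/n)$. For each large $n$, (15) shows that eventually

$$(n-1)d_n<y_0\sigma(x)<(n+1)d_n.$$

Given $y$ with $\xi y<1$, we can thus eventually place $\sigma(x)y$ between $k_nd_n$ and $k_n'd_n$. Here the integers $k_n,k_n'$ do not depend on $x$, and both $k_ny_0/n$ and $k_n'y_0/n$ tend to $y$. Apply (15) and let $n\to\infty$ to obtain (4).

**Part (c).** If $x_*=-\infty$, scores $|z|>|x|$ cost at least $\min(p,1-p)F(0)>0$ and are eventually irrelevant. Hence $F(2x)\le I_x(p)\le F(x)$ eventually, for each $p\in(0,1)$. This proves sufficiency.

Conversely, let $M^x\to M_1$. As before, $F(x)\to0$, and Lemma 1 gives $H_x(a,b)\sim(a+b)F(x)$. Taking $a/b$ arbitrarily small shows that, for $z\ge0$,

$$F(x+z)=O(F(x))\quad\Longrightarrow\quad F(x-z)\sim F(x). \tag{16}$$

By right continuity, (16) implies $F(x-)\sim F(x)$. Fix $\rho\in(0,1)$ and let $x_n=\inf\{x:F(x)\ge\rho^n\}$, so that $F(x_n)\sim\rho^n$. Put $L_n=x_{n-1}-x_n$, which is eventually positive.

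Repeated use of (16) gives $F(x_n-kL_n)\sim\rho^n$ for each fixed $k$. Thus $L_{n+1}/L_n\to\infty$. It follows that $x_*=-\infty$ and $x_{n+1}/x_n\to\infty$. For $x\in[x_{n+1},x_n]$ we eventually have $2x\ge x_{n+2}$, so $\liminf F(2x)/F(x)\ge\rho^2$. Let $\rho\uparrow1$.

**Part (d).** As in (c), only scores $z=|x|y$ with $|y|\le1$ matter. After subtracting $F(x)$ and dividing by $A(x)$, the objective converges locally uniformly on $(-1,1)$ to

$$-p\log(1-y)-(1-p)\log(1+y).$$

The minimum of this function is $J_1(p)-\log2$. On $1-\epsilon\le|y|\le1$, monotonicity bounds the normalized objective below by $\min(p,1-p)\log(1/\epsilon)-\log2-o(1)$. This range is irrelevant for small $\epsilon$, and the result follows. ∎

## Appendix F: Proof of Proposition 1

Call a function *polygonal* if it has the form $\min_{|i|\le m}(au_i+bu_{-i})$, with rational $0<u_{-m}\le\dots\le u_m$.

The function $(a+b)I(a/(a+b))$ is a pointwise limit of polygonal functions. To see this, take its supergradients $(u_i,u_{-i})$ at points $(p_i,1-p_i)$, for a fine grid $1/2>p_1>\dots>p_m>0$. Concavity, symmetry and positivity make these numbers nonnegative and correctly ordered. Set $u_0=u_1$ and perturb them to positive rationals.

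List the polygonal functions as $H^1,H^2,\dots$, each appearing infinitely often. Let $F=1$ on $[0,\infty)$, and make $F$ constant on each interval $[n,n+1)$ with $n$ an integer. Assign its values leftwards in consecutive blocks. The $k$-th block is centered at $n_k$ and has values $F(n_k+i)=\epsilon_ku_i$ for $|i|\le m$, where the $u_i$ define $H^k$. Choose $\epsilon_k>0$ so that $(k+1)\epsilon_ku_m$ is below every value to the right of the block. The result is a CDF.

At $x=n_k+1/2$, the infimum defining $H_x$ reduces to the pairs $(F(n_k+i),F(n_k-i))$. If $1/k\le a/b\le k$, a pair with $|i|>m$ costs at least $(a+b)\epsilon_ku_m$, so it does not improve on $i=0$. Hence $H_x=\epsilon_kH^k$ on this range of $a/b$. A diagonal choice of $k$ gives the required sequence. ∎
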